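# A ONE-POINT PROOF OF THE COMPARISON THEOREM FOR RADEMACHER AVERAGES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Ledoux–Talagrand comparison theorem, with the best constant, for all bounded classes, all convex increasing functions and all contractions vanishing at the origin. It rests on the remark that, once all the signs but one are fixed, the whole class may be replaced by a single point. The proof needs no case analysis, no supremum over pairs and no approximation of the convex function. The same remark replaces the marriage lemma of the original proof by an explicit permutation. For increasing contractions vanishing at the origin, it also extends the one-sided inequality to independent mean zero multipliers.

*AMS 2020 subject classifications.* 60E15, 60G50, 60B11.

*Key words and phrases.* Rademacher averages, comparison theorems, contraction principle.

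**1. Introduction.** Let $n\ge 1$ and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be uniformly distributed on $\mathscr E=\{-1,+1\}^n$. We write $E$ for expectation and $E_k$ for the average over $\varepsilon_k$ alone. A *class* is a nonempty family $\mathscr F$ of real functions on $\{1,\dots,n\}$ such that $\sup_{f\in\mathscr F}|f(i)|<\infty$ for each $i$. It need not be countable or closed. We set $\|a_f\|_{\mathscr F}=\sup_{f\in\mathscr F}|a_f|$ and $x^+=\max(x,0)$. A map $\varphi:\mathbb R\to\mathbb R$ is a *contraction* if $|\varphi(x)-\varphi(y)|\le|x-y|$ for all $x,y$. The word "increasing" is understood in the wide sense.

The comparison theorem of Ledoux and Talagrand ([4], Theorem 5) states that if $\Phi:\mathbb R_+\to\mathbb R_+$ is convex and increasing, and $\varphi_1,\dots,\varphi_n$ are contractions with $\varphi_i(0)=0$, then for every class $\mathscr F$,

$$
E\Phi\left(\frac12\left\|\sum_{i=1}^n\varepsilon_i\varphi_i(f(i))\right\|_{\mathscr F}\right)\le\frac32\,E\Phi\left(\left\|\sum_{i=1}^n\varepsilon_i f(i)\right\|_{\mathscr F}\right).\tag{1}
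$$

This result underlies their extensions of the limit theorems of Kolmogorov and Prokhorov, and it has become a standard tool for empirical processes. The present note concerns the theorem itself and does not revisit those applications.

The proof in [4] has three parts. The absolute value is treated by a counting argument and the marriage lemma. Contractions on $\mathbb R_+$ are treated by examining four cases for a pair of elements of $\mathscr F$. The two results are then combined by splitting each function into its positive and negative parts. In their book ([5], Theorem 4.12), the same authors removed the combinatorial part and the factor $\frac32$. They change one coordinate at a time, and they prove the resulting inequality by distinguishing cases according to the positions of two points. The proof of Boucheron, Lugosi and Massart ([1], Theorem 11.6) is of the same kind.

For the expected supremum, without absolute values or convex function, Meir and Zhang [8] found a short argument. They write the sum of the two suprema corresponding to $\varepsilon_k=\pm1$ as one supremum over pairs, and exchange the members of a pair. Maurer [7] extended this to vector valued classes. In Maurer's setting, Lei, Yang, Ying and Zhou ([6], Appendix E) then recovered convex increasing functions from the linear inequality. Specialized to scalars, their method gives the simplest earlier route to (1) that we know. One proves the linear inequality with an arbitrary additive term, chooses that term so as to obtain the functions $(x-c)^+$, and approximates a general convex increasing function by a constant plus a positive combination of these.

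We keep two routine steps from [4] and [5]: coordinates are changed one at a time, and absolute values are restored by symmetry at the end. Everything else is replaced by one observation. Like any function of a single sign, a supremum viewed as a function of $\varepsilon_k$ has the form $h+\varepsilon_k m$. *After the $k$th coordinate is contracted by $\varphi_k$, the supremum is at most $h+\varepsilon_k\varphi_k(m)$.* This bound is pointwise, takes one line to prove and does not involve the convex function. Only the inequality $|\varphi_k(m)|\le|m|$ then remains to be used. The general theorem thus costs no more than its linear case, which was just the first of the three steps above.

The number $m$ is a familiar quantity. It is the discrete derivative of the supremum, and it also appears in the minimax forecaster for static experts ([2], Chapter 8). We have not seen it used to prove the comparison theorem.

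Section 2 contains the complete proof, which relies on no outside result. Section 3, which is not needed for (1), recovers the two auxiliary propositions of [4] and treats multipliers that are not symmetric.

**2. The comparison theorem.** We begin with the reduction to a single point.

LEMMA 1. *Let $a,b$ be bounded real functions on a nonempty set $T$, and define the numbers $h,m$ by*

$$
\sup_T\,(a+b)=h+m,\qquad \sup_T\,(a-b)=h-m.
$$

*Then, for every contraction $\varphi$,*

$$
\sup_T\,(a+\varphi(b))\le h+\varphi(m),\qquad \sup_T\,(a-\varphi(b))\le h-\varphi(m).
$$

PROOF. By definition, $a\pm(b-m)\le h$ on $T$ for both signs. Hence

$$
a\pm\big(\varphi(b)-\varphi(m)\big)\le a+|b-m|\le h.\qquad\square
$$

We can now prove the theorem, in the sharper form given in [5]. Since $\Phi\ge0$, inequality (3) below contains (1).

THEOREM 2. *Let $\mathscr F$ be a class and let $\varphi_1,\dots,\varphi_n$ be contractions vanishing at $0$. For every convex increasing $G:\mathbb R\to\mathbb R$,*

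$$
EG\left(\sup_{f\in\mathscr F}\sum_{i=1}^n\varepsilon_i\varphi_i(f(i))\right)\le EG\left(\sup_{f\in\mathscr F}\sum_{i=1}^n\varepsilon_i f(i)\right).\tag{2}
$$

*For every convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$,*

$$
E\Phi\left(\frac12\left\|\sum_{i=1}^n\varepsilon_i\varphi_i(f(i))\right\|_{\mathscr F}\right)\le E\Phi\left(\left\|\sum_{i=1}^n\varepsilon_i f(i)\right\|_{\mathscr F}\right).\tag{3}
$$

PROOF. For $0\le k\le n$, set

$$
Z_k=Z_k(\varepsilon)=\sup_{f\in\mathscr F}\left(\sum_{i\le k}\varepsilon_i\varphi_i(f(i))+\sum_{i>k}\varepsilon_i f(i)\right).
$$

Fix $k\ge1$ and the signs $\varepsilon_i$, $i\ne k$. Apply Lemma 1 on $T=\mathscr F$, with $b(f)=f(k)$ and with $a(f)$ the sum of the terms of index $i\neq k$ above. We obtain $h$ and $m$, not depending on $\varepsilon_k$, such that

$$
Z_{k-1}=h+\varepsilon_k m,\qquad Z_k\le h+\varepsilon_k\varphi_k(m).\tag{4}
$$

The function $r\mapsto G(h+r)+G(h-r)$ is even and convex, so it increases with $|r|$. Since $G$ is increasing and $|\varphi_k(m)|\le|m|$,

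$$
E_kG(Z_k)\le E_kG\big(h+\varepsilon_k\varphi_k(m)\big)\le E_kG(h+\varepsilon_k m)=E_kG(Z_{k-1}).
$$

Averaging over the other signs gives $EG(Z_n)\le\dots\le EG(Z_0)$, which is (2).

The norm on the left of (3) is $\max(Z_n(\varepsilon),Z_n(-\varepsilon))$, and is therefore at most $Z_n(\varepsilon)^++Z_n(-\varepsilon)^+$. By convexity, symmetry and (2) with $G(x)=\Phi(x^+)$, the left side of (3) is at most

$$
\tfrac12E\Phi\big(Z_n(\varepsilon)^+\big)+\tfrac12E\Phi\big(Z_n(-\varepsilon)^+\big)=E\Phi(Z_n^+)\le E\Phi(Z_0^+).
$$

As $Z_0^+\le\|\sum_i\varepsilon_if(i)\|_{\mathscr F}$, this proves (3). □

It is well known that the factor $\frac12$ in (3) cannot be increased. For example, take $n=2$, $\mathscr F=\{(1,1),(-1,-1)\}$, $\varphi_1(x)=x$, $\varphi_2(x)=|x|$ and $\Phi(x)=x$. The norm on the left is identically $2$, while the norm on the right is $|\varepsilon_1+\varepsilon_2|$, whose mean is $1$.

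**3. Further consequences of the one-point bound.** We first note that the factor $\frac12$ in (3) may be omitted when the $\varphi_i$ are odd. It suffices to apply (2), with $G(x)=\Phi(x^+)$, to the class $\mathscr F\cup(-\mathscr F)$, for which both suprema become norms. Now a contraction $\varphi$ on $\mathbb R_+$ with $\varphi(0)=0$ extends to an odd contraction on $\mathbb R$, since $|\varphi(x)+\varphi(y)|\le x+y$ for $x,y\ge0$. The factor may therefore also be omitted for classes of nonnegative functions. This is Proposition 4 of [4].

For the absolute value, Ledoux and Talagrand obtained a permutation of $\mathscr E$ from the marriage lemma. The bound (4) produces one explicitly.

PROPOSITION 3. *For every class $\mathscr F$ there is a permutation $\theta$ of $\mathscr E$ such that, for all $\varepsilon\in\mathscr E$,*

$$
\sup_{f\in\mathscr F}\sum_{i=1}^n\varepsilon_i|f(i)|\le\sup_{f\in\mathscr F}\sum_{i=1}^n\theta(\varepsilon)_i\,f(i).
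$$

PROOF. Take $\varphi_i(x)=|x|$ for all $i$. Let $\theta_k$ reverse the $k$th sign if the number $m$ in (4) is negative, and leave $\varepsilon$ unchanged otherwise. Since $m$ does not depend on $\varepsilon_k$, the map $\theta_k$ is an involution. By (4),

$$
Z_k(\varepsilon)\le h+\varepsilon_k|m|=Z_{k-1}(\theta_k(\varepsilon)).
$$

Hence $\theta=\theta_1\circ\dots\circ\theta_n$ has the required property. □

Set $Y(\varepsilon)=\|\sum_i\varepsilon_if(i)\|_{\mathscr F}$. Applying Proposition 3 at $\varepsilon$ and at $-\varepsilon$, we get for every increasing $\Phi:\mathbb R_+\to\mathbb R_+$,

$$
E\Phi\left(\left\|\sum_{i=1}^n\varepsilon_i|f(i)|\right\|_{\mathscr F}\right)\le E\Phi\big(Y(\theta(\varepsilon))\big)+E\Phi\big(Y(\theta(-\varepsilon))\big)=2E\Phi(Y).
$$

This gives Proposition 1 of [4].

Finally, a function of any two-valued variable is affine in that variable. For increasing contractions, this allows us to drop the symmetry of the multipliers without losing a constant.

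PROPOSITION 4. *Let $\xi_1,\dots,\xi_n$ be independent integrable random variables with mean zero, and let $\varphi_1,\dots,\varphi_n$ be increasing contractions vanishing at $0$. For every class $\mathscr F$ and every convex increasing $G:\mathbb R\to\mathbb R$,*

$$
EG\left(\sup_{f\in\mathscr F}\sum_{i=1}^n\xi_i\varphi_i(f(i))\right)\le EG\left(\sup_{f\in\mathscr F}\sum_{i=1}^n\xi_i f(i)\right).
$$

PROOF. Both suprema are Lipschitz functions of $(\xi_1,\dots,\xi_n)$, and $G$ has an affine minorant. Both sides are therefore well defined in $(-\infty,+\infty]$. Every mean zero law on $\mathbb R$ is a mixture of mean zero laws supported by at most two points ([3], Lemma 14.4). By Fubini's theorem, we may assume that each $\xi_i$ has such a law.

As in Theorem 2, we change only the $k$th coordinate and condition on the other variables, with $a$ and $b$ defined as there. We may assume that $\xi_k$ takes two values $q<0<p$, since otherwise $\xi_k=0$. Define $h$ and $m$ by

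$$
\sup_{\mathscr F}\,(a+xb)=h+xm,\qquad x\in\{q,p\}.
$$

Then $a+x(b-m)\le h$ for $x=q$ and $x=p$, and hence for every $x\in[q,p]$. At each point of $\mathscr F$ we have $\varphi_k(b)-\varphi_k(m)=\lambda(b-m)$ for some $\lambda\in[0,1]$. Taking $x=\lambda\xi_k\in[q,p]$ gives

$$
\sup_{\mathscr F}\,\big(a+\xi_k\varphi_k(b)\big)\le h+\xi_k\varphi_k(m).
$$

Let $E_k$ now denote the average over $\xi_k$. The function $r\mapsto E_kG(h+\xi_kr)$ is convex and, by Jensen's inequality, minimal at $0$. Since $\varphi_k(m)$ lies between $0$ and $m$, we obtain $E_kG(h+\xi_k\varphi_k(m))\le E_kG(h+\xi_km)$. The proof concludes as for (2). □

The monotonicity of the contractions cannot be dropped here. Take $n=1$, $\mathscr F=\{1\}$, $\varphi_1(x)=-x$ and $G(x)=(x-1)^+$, and let $\xi_1$ equal $1$ with probability $\frac23$ and $-2$ with probability $\frac13$. The left side is then $\frac13$ and the right side is $0$.
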